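# A DETERMINISTIC ROUNDING FOR MAX-MIN FAIR ALLOCATION WITH ADDITIVE UTILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadpour and Saberi proved that max-min fair allocation of indivisible goods among $k$ people with additive utilities has a randomized polynomial-time algorithm with approximation ratio $\Omega(1/(\sqrt k\log^3 k))$. We give a short proof of a stronger statement. A deterministic polynomial-time algorithm gives every person at least a $1/\lceil 6\sqrt k\rceil$ fraction of the value of the configuration LP, and hence of the optimum. The analysis uses no probability. Its only tools are the integrality of the bipartite matching polytope and one application of the Cauchy–Schwarz inequality.

## 1. Introduction

Let $A$ be a set of $k$ people and $B$ a set of $m$ indivisible goods. Good $j$ is worth a nonnegative integer $u_{ij}$ to person $i$, and a bundle is worth the sum of the values of its goods. The max-min fair allocation problem asks for disjoint bundles, one for each person, that maximize the smallest value anyone receives. We write OPT for this maximum.

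The problem is the max-min counterpart of scheduling on unrelated machines [8]. Bezáková and Dani [4] showed that a fractional allocation can be made integral while costing each person at most the value of one good. This gives nothing when a single good can be worth OPT. Bansal and Sviridenko [2] introduced the stronger configuration LP and showed that its integrality gap is $\Omega(\sqrt k)$.

Asadpour and Saberi [1, Theorem 17] rounded the configuration LP with a loss of $O(\sqrt k\log^3 k)$. They assign the valuable goods by a maximum-entropy random matching, which they analyze with a martingale inequality, and the unmatched people then draw random bundles. Saha and Srinivasan [9] reduced the loss to $O(\sqrt{k\log k})$ by proving a negative correlation property of dependent rounding [7]. Recently Chen, Feng, Hu, Li, and Zhang [6] obtained a randomized $O(\sqrt k)$-approximation, which they also extend to submodular and subadditive utilities with suitable oracles. Their proof for additive utilities, the closest to ours, combines dependent rounding and negative correlation with a Chernoff bound, a third-moment bound, and a Cauchy–Schwarz estimate. In another direction, Chakrabarty, Chuzhoy, and Khanna [5] achieve a factor $\tilde O(m^\epsilon)$ in time $m^{O(1/\epsilon)}$, which is better when $m$ is polynomial in $k$.

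We show that a deterministic polynomial-time rounding loses a factor of at most $\lceil 6\sqrt k\rceil$. This implies the theorem of [1], including its guarantee relative to the LP. The order $\sqrt k$ was first attained in [6]. Our contribution is a proof that needs neither a random matching nor random bundles.

Here is the idea. Call a good *big* for a person if it meets her target by itself, and *small* otherwise. By the result of [4], it suffices to find a *fractional* allocation in which everyone holds either a whole unit of big goods or small goods worth twice the target. The LP supplies a fractional matching of big goods and gives each person a share of small goods. For some people that share is already ample. For the others we augment the matching as far as its support allows, which turns out to cost very little.

Anyone who is still short now lies in a component of the matching whose goods are used up completely. In such components we may choose any integral matching without reducing the supply of small goods. A person who is left out takes the same proportion of *every* remaining small good, just enough for her needs. All competition among these people is thereby reduced to one linear inequality: their proportions must sum to at most one. A maximum-weight matching satisfies it.

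Several ingredients come from earlier work. The division into big and small goods follows [2, 1], and polynomial-size relaxations of the kind we use appear in Bateni, Charikar, and Guruswami [3]. The observation that at most $k$ units of goods are matched already drives the bound in [1]. Its Cauchy–Schwarz form, which charges each good the ratio of its matched part to its unmatched part, appears in [6], and our Lemma 4 is a variant of that estimate. The last step is the rounding of [4], which we prove by the method of Shmoys and Tardos [11].

Section 2 describes the algorithm, Section 3 treats the augmentation, and Section 4 completes the proof.

## 2. Description of the Algorithm

A *fractional matching* is a nonnegative vector on the edges of a graph whose sum at each vertex is at most one. Besides polynomial-time linear programming, we quote only the following classical result [10, Chapters 17 and 18].

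**FACT.** *In a bipartite graph with edge weights, a maximum-weight matching can be found in polynomial time, and its weight is at least that of every fractional matching.*

We first recall the configuration LP. Given $T,t>0$, call a bundle *valid* for person $i$ if it is worth at least $T$ to her, or if it is a single good worth at least $t$ to her. The program $\mathrm{CLP}(T,t)$ asks for weights $w_{i,C}\ge0$ on the valid bundles such that

$$\sum_C w_{i,C}=1\quad(i\in A),\qquad\qquad \sum_i\sum_{C\ni j}w_{i,C}\le1\quad(j\in B).$$

The program of [2] has $t=T$. We write $\mathrm{OPT}_{\mathrm{LP}}$ for the largest $T$ at which it is feasible, or $0$ if there is none. This is an integer, and $\mathrm{OPT}_{\mathrm{LP}}\ge\mathrm{OPT}$. The program of [1] has $t=T/(\sqrt k\log^3k)$.

The algorithm solves only a smaller program. Put

$$\lambda=\lceil6\sqrt k\rceil$$

and fix a rational target $\tau>0$. Good $j$ is *big* for person $i$ if $u_{ij}\ge\tau$, and *small* for her otherwise. The program $\mathrm{LP}(\tau)$ has nonnegative variables $x_{ij}$ for big pairs, $y_{ij}$ for small pairs, and $f_i$ for people. All other $x_{ij}$ and $y_{ij}$ are zero. The constraints are

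$$\begin{aligned}
\sum_j x_{ij}+f_i&=1 &&(i\in A), &&\qquad(1)\\
\sum_i (x_{ij}+y_{ij})&\le1 &&(j\in B), &&\qquad(2)\\
y_{ij}&\le f_i &&(i\in A,\ j\in B), &&\qquad(3)\\
\sum_j u_{ij}y_{ij}&\ge\lambda\tau f_i &&(i\in A). &&\qquad(4)
\end{aligned}$$

**LEMMA 1.** *If $\mathrm{CLP}(T,t)$ is feasible and $0<\tau\le\min\{t,T/\lambda\}$, then $\mathrm{LP}(\tau)$ is feasible.*

*Proof.* Start with all variables at zero and consider each person $i$ and valid bundle $C$. If $C$ contains a good that is big for $i$, choose one such good $j$ and add $w_{i,C}$ to $x_{ij}$. Otherwise add $w_{i,C}$ to $f_i$, and to $y_{ij}$ for every $j\in C$. Constraints (1)–(3) are immediate. A bundle of the second kind is worth at least $T\ge\lambda\tau$, which gives (4). □

From now on we fix a solution of $\mathrm{LP}(\tau)$ and **scale the utilities so that $\tau=1$**. The algorithm changes $x$ and $y$, but the numbers $f_i$ always keep their initial values.

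The following terms refer to the current $x$ and $y$. Let $G$ be the bipartite graph on $A\cup B$ whose edges are the pairs with $x_{ij}>0$. Define

$$m_i=\sum_jx_{ij},\qquad m_j=\sum_ix_{ij},\qquad g_j=1-m_j,\qquad V_i=\sum_ju_{ij}y_{ij}.$$

A vertex $v$ is *full* if $m_v=1$. A connected component of $G$ is *tight* if all its goods are full. In particular, an isolated person forms a tight component. Person $i$ is *poor* if $V_i<4$, and *rich* otherwise.

We call the vector $g$ the *remainder*. Its value to person $i$, counting small goods only, is

$$R_i=\sum_{j\text{ small for }i}u_{ij}g_j .$$

The *claim* of a poor person is $c_i=\min\{1,4/R_i\}$, with $c_i=1$ when $R_i=0$. The claim of a rich person is $c_i=0$.

> **Algorithm 1: Rounding a solution of $\mathrm{LP}(\tau)$.**
>
> 1. Run Algorithm 2 (Section 3). The later steps refer to the resulting $x$ and $y$.
> 2. Give each edge $\{i,j\}$ of $G$ the weight $c_i$, and find a maximum-weight matching $M$ in the union of the tight components. Let $U$ be the set of people in tight components whom $M$ leaves unmatched. Let $x'$ be the indicator vector of $M$ on the tight components, and let it equal $x$ elsewhere.
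> 3. Define a fractional allocation $z$ as follows.
>    - A rich person gets $z_{ij}=y_{ij}/2$.
>    - A poor person in $U$ gets $z_{ij}=c_ig_j/2$ of each good that is small for her, and nothing else.
>    - A poor person outside $U$ gets $z_{ij}=x'_{ij}$.
> 4. Make $z$ integral by Lemma 6.

## 3. Augmenting the Fractional Matching

The first step gives the poor more of their big goods, at the expense of $y$ when necessary. This may make other people poor, and they are then treated in the same way.

> **Algorithm 2: Augmentation.**
>
> While some component of $G$ contains a poor person $i$ and a good $j$, neither of them full:
>
> 1. Take a simple path $e_1,\dots,e_{2s+1}$ from $i$ to $j$ in $G$, and let
> $$\varepsilon=\min\{1-m_i,\ 1-m_j,\ x_{e_2},x_{e_4},\dots,x_{e_{2s}}\}.$$
> Raise $x$ by $\varepsilon$ on the odd-numbered edges and lower it by $\varepsilon$ on the even-numbered edges.
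> 2. If (2) now fails at $j$, lower the entries $y_{i'j}$, $i'\in A$, one at a time and not below zero, until it holds with equality.

**LEMMA 2.** *Algorithm 2 runs in polynomial time. When it stops, $x$ is a fractional matching on big pairs, constraints (2) and (3) hold, and $1-m_i\le f_i$ for every person $i$. Every poor person outside the tight components is full.*

*Proof.* An iteration raises $m_i$ and $m_j$ by $\varepsilon$, keeps both at most one, and changes no other $m_v$. Hence step 2 can be carried out, and it removes at most $\varepsilon$ from $y$ in total. No $m_v$ ever decreases, no entry of $y$ increases, and $G$ gains no edge. This gives the stated inequalities. The last assertion is the stopping condition.

Each iteration deletes an edge or makes a vertex full, so there are at most $km+k+m$ iterations. A common denominator of the initial $x$ and $y$ remains a common denominator throughout, so the numbers stay of polynomial size. □

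In the rest of the paper, all notation other than $f_i$ refers to the end of Algorithm 2. Let $P$ be the set of poor people, and let $\ell_i\ge0$ be the amount by which $V_i$ has fallen. Constraint (4) for the initial solution says that

$$\lambda f_i\le V_i+\ell_i. \tag{5}$$

**LEMMA 3.** $\sum_i\ell_i\le\sqrt k$.

*Proof.* Let $\Delta$ be the sum of $\varepsilon$ over all iterations. At most $\Delta$ is removed from $y$, and small goods are worth less than one, so $\sum_i\ell_i\le\Delta$.

Each iteration raises $m_i$ by $\varepsilon$ for some poor person $i$. She stays poor to the end, and by (1) her $m_i$ can rise by at most $f_i$ in all. Thus $\Delta\le\sum_{i\in P}f_i$, and (5) gives

$$\lambda\Delta\le\sum_{i\in P}(V_i+\ell_i)\le4k+\Delta .$$

Since $\lambda-1\ge5\sqrt k$, it follows that $\Delta\le\sqrt k$. □

## 4. Analysis

Section 4.1 shows that the claims, weighted by the $f_i$, sum to less than one. Section 4.2 deduces that $z$ is feasible and gives everyone enough. Section 4.3 makes $z$ integral.

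### 4.1. Bounding the Claims

A large claim means that a person's small goods are nearly exhausted by the matching. This cannot happen too often, because the matching uses at most $k$ units of goods.

**LEMMA 4.** $\sum_ic_if_i<1$.

*Proof.* Write $X=\sum_ic_if_i$. Multiply (5) by $c_i\le1$, sum over $i$, and apply Lemma 3 and then the Cauchy–Schwarz inequality:

$$\lambda X-\sqrt k\ \le\ \sum_{i,j}c_iu_{ij}y_{ij}\ \le\ \Big(\sum_{i,j}c_i^2u_{ij}y_{ij}\,g_j\Big)^{1/2}\Big(\sum_{i,j}\frac{u_{ij}y_{ij}}{g_j}\Big)^{1/2}. \tag{6}$$

The sums run over the pairs with $i\in P$ and $y_{ij}>0$. These pairs are small, and they have $g_j>0$ because (2) reads $\sum_iy_{ij}\le g_j$.

For the first factor, (3) and $c_iR_i\le4$ give

$$\sum_{i,j}c_i^2u_{ij}y_{ij}\,g_j\le\sum_{i\in P}c_i^2f_iR_i\le4X .$$

For the second factor, use $1/g_j=1+m_j/g_j$, then $u_{ij}<1$, and then (2):

$$\sum_{i,j}\frac{u_{ij}y_{ij}}{g_j}\le\sum_{i\in P}V_i+\sum_{j:\,g_j>0}m_j\,\frac{\sum_iy_{ij}}{g_j}\le4k+\sum_{j\in B}m_j\le5k .$$

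So (6) yields $\lambda X\le\sqrt k+\sqrt{20kX}$. If $X\ge1$, dividing by $X$ gives $\lambda\le(1+\sqrt{20})\sqrt k<6\sqrt k$, a contradiction. □

### 4.2. Sharing the Remainder

Half of the remainder is reserved for the rich, and the other half pays the claims of $U$.

**LEMMA 5.** *We have $\sum_iz_{ij}\le1$ for every good $j$. Under $z$, each person holds either only big goods, in total amount one, or only small goods, of total value at least two.*

*Proof.* Let $S$ be the set of people in tight components. The restriction of $x$ to these components is a fractional matching of weight $\sum_{i\in S}c_im_i$. By the Fact, $M$ weighs at least as much. Lemmas 2 and 4 now give

$$\sum_{i\in U}c_i\le\sum_{i\in S}c_i(1-m_i)\le\sum_ic_if_i<1. \tag{7}$$

Fix a good $j$. The vector $x'$ uses at most $m_j$ of it, because $x'$ differs from $x$ only in tight components, where $m_j=1$. The rich use at most $g_j/2$ by (2), and the poor people in $U$ use at most $g_j/2$ by (7). The total is at most $m_j+g_j=1$.

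A rich person holds small goods of value $V_i/2\ge2$. A poor person in $U$ has $c_i<1$ by (7), so $c_i=4/R_i$, and she holds small goods of value $c_iR_i/2=2$. A poor person outside $U$ is either matched by $M$, or lies outside the tight components and is full by Lemma 2. In both cases she holds one unit of big goods. □

### 4.3. Making the Allocation Integral

The last step is known [4, 11]. We include the proof for completeness.

**LEMMA 6.** *From any $z\ge0$ with the properties in Lemma 5, one can compute in polynomial time an integral allocation in which every person receives value at least one.*

*Proof.* For each person $i$, lay her positive amounts $z_{ij}$ end to end in nonincreasing order of $u_{ij}$. Cut the resulting segment into *slots* of length one, of which only the last may be incomplete. The amounts of goods in the complete slots form a fractional matching between complete slots and goods, with sum one at every complete slot. By the Fact with unit weights, we can match every complete slot to a distinct good that occurs in it. Give each person the goods matched to her slots.

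A person who held one unit of big goods receives a big good. For any other person, the good matched to a slot is worth at least the entire content of her next slot. She therefore loses at most the value of her first slot. That value is at most one, so she keeps at least $2-1=1$. □

**THEOREM 7.** *Consider $k$ people with additive, nonnegative integer utilities, and let $\lambda=\lceil6\sqrt k\rceil$. Each of the following can be done deterministically in polynomial time.*

*(a) Given rational $T,t>0$ for which $\mathrm{CLP}(T,t)$ is feasible, find an allocation in which every person receives at least $\min\{t,T/\lambda\}$.*

*(b) Find an allocation in which every person receives at least $\mathrm{OPT}_{\mathrm{LP}}/\lambda\ge\mathrm{OPT}/\lambda$.*

*Proof.* The program $\mathrm{LP}(\tau)$ has polynomial size. By Lemmas 2, 5, and 6, Algorithm 1 turns a solution of it, in polynomial time, into an allocation worth at least $\tau$ to everyone in the original units. Part (a) follows from Lemma 1 with $\tau=\min\{t,T/\lambda\}$.

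For (b), call a nonnegative integer $N$ *accepted* if $N=0$ or $\mathrm{LP}(N/\lambda)$ is feasible. The integer $\lambda(1+\sum_{i,j}u_{ij})$ is not accepted: no good is then big, so $f_i=1$, and (3) contradicts (4). Bisection, keeping an accepted lower end and a rejected upper end, finds an accepted $N$ such that $N+1$ is rejected. By Lemma 1, every integer from $0$ to $\mathrm{OPT}_{\mathrm{LP}}$ is accepted, so $N\ge\mathrm{OPT}_{\mathrm{LP}}$. If $N=0$, any allocation will do. Otherwise, round a solution of $\mathrm{LP}(N/\lambda)$. □

With $t=\Theta(T/(\sqrt k\log^3k))$, part (a) gives every person $\Omega(T/(\sqrt k\log^3k))$. This is Theorem 17 of [1], with certainty in place of probability $1-o(1)$.

## 5. Further Discussion

### 5.1. Comparison with the Randomized Proofs

The proofs in [1, 9, 6] each carry out three probabilistic tasks. They construct a random matching with controlled dependencies, show that enough of a random bundle survives that matching, and bound the overlap among the random bundles.

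None of these tasks arises here. We choose the matching $M$ only where $g_j=0$, so the remainder is fixed before the choice is made. The people in $U$ take proportional shares of that remainder, so their overlap is controlled by the single inequality (7). What we retain from those proofs is a counting estimate (Lemma 4) and the final rounding (Lemma 6). We also avoid solving an LP of exponential size.

### 5.2. Open Directions

By the example in [2], the guarantee of Theorem 7(b) relative to $\mathrm{OPT}_{\mathrm{LP}}$ is best possible up to a constant factor. We have not tried to optimize the constant.

Two related results lie outside what we have proved. One is the extension in [1, Section 5.1], which improves the ratio when a few people may be excluded. The other is the $O(\sqrt k)$ bound of [6] for submodular and subadditive utilities. It would be interesting to know whether proportional sharing gives short deterministic proofs of these as well.
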